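# When Do Pure Equilibria Return? Exposure Games with Many Creators

Claude

*Autonomous unpublished manuscript*

## Abstract

In an exposure game, content creators place items on a sphere to compete for the attention that a softmax recommender allocates. Two creators may have no pure Nash equilibrium. We ask what happens when the recommender and its users stay fixed and more creators join. We prove that at every positive temperature, in every dimension $d\ge2$, and for almost every user population, an exact pure equilibrium exists for all sufficiently large numbers of creators. In every such equilibrium the creators form a fixed number of groups making identical content. Apart from a vanishing boundary layer, the equilibria correspond to the lattice points of an explicit polytope. Existence rests on a *locking* effect of continuous embeddings: when one creator switches groups, the small adjustments of the others deter a switch back. The qualifier "almost every" is necessary. We construct six users in the plane whose large games have a pure equilibrium exactly when the number of creators is even.

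## 1 Introduction

A successful format on a video or music platform soon attracts a crowd of imitators. Something similar happens in simulation. When Hron et al. (2023) ran gradient ascent for 10 and 100 exposure-maximizing producers on MovieLens and LastFM, groups of producers ended at numerically indistinguishable points. They suggested that simultaneous updates might be responsible, and that their high-temperature collapse theorem might have a local version with several clusters.

Their theory leaves open whether such games have any pure equilibrium, since they also show that pure equilibria can fail to exist. Their counterexamples have two producers, however, and platforms have very many. This suggests a question: **for a fixed recommender and fixed users, does adding producers restore exact pure equilibria?**

A limit argument cannot settle this. With infinitely many producers, all content in use earns the same exposure. With finitely many, the proportions must be rounded to integers, and any rounding may give some producer a reason to switch. If items come from a finite catalog, this can destroy pure equilibria in arbitrarily large markets (Proposition 2).

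Section 2 shows that on the sphere the answer is almost always yes, and that the clusters belong to the equilibria themselves. It also constructs an exception. Section 3 draws consequences for audits.

### 1.1 Setting and the large-market limit

An *exposure game* has a dimension $d\ge2$, a demand distribution $P$ on $\mathbb R^d$, a temperature $\tau>0$, and $n$ producers. Producer $i$ chooses $s_i\in S^{d-1}$ and receives

$$u_i(s)=\mathbb E_{c\sim P}\left[\frac{e^{\langle c,s_i\rangle/\tau}}{\sum_{j=1}^n e^{\langle c,s_j\rangle/\tau}}\right].$$

We assume that $P$ has compact support. It is *non-negative* if it is supported on the non-negative orthant. A *population* is a demand $\sum_{j=1}^m w_j\delta_{c_j}$, and "almost every population" refers to Lebesgue measure on the weights and embeddings jointly. Only $c/\tau$ matters, so formulas below take $\tau=1$.

A profile is a *pure Nash equilibrium* (PNE) if no producer gains by moving anywhere on the sphere. It is *strict* if every such move loses. We count equilibria up to permutation of the producers.

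For a probability measure $\mu$ on the sphere, put

$$Z_\mu(c)=\int e^{\langle c,x\rangle}\,d\mu(x),\qquad L(\mu)=\mathbb E\log Z_\mu(c).$$

This is a mixture log-likelihood, and the following facts are classical (Lindsay, 1983). A maximizer exists by compactness. By strict concavity of the logarithm, all maximizers give the same function $Z$ on the support of $P$. Differentiating along segments shows that $\mu$ is a maximizer if and only if $\mathbb E[e^{\langle c,x\rangle}/Z_\mu]\le1$ for all $x$. Equality then holds on the support of $\mu$.

Write

$$r_x(c)=e^{\langle c,x\rangle}/Z(c),\qquad D(x)=\mathbb E\,r_x\le1 .$$

Borrowing a word from Jagadeesan et al. (2022), we call the points where $D=1$ *genres*. For functions of $c$, the norm $\|\cdot\|$ is that of $L^2(P)$.

### 1.2 Related work

Earlier positive results for softmax location games concentrate on collapse to one point. Following the logit model of de Palma et al. (1985), enough noise is known to favor such collapse. Hron et al. (2023) obtain a collapsed approximate equilibrium at high temperature, and give one four-producer example with two clusters. Lovett and Fu (2026) compute the stability threshold of the collapsed point in a related Euclidean model. Below it they find clusters and limit cycles numerically. Dekel et al. (2026) show that softmax does not induce a potential game in a related publisher model. We know of no general existence theorem for exact pure equilibria below the collapse threshold.

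The closest existence theorems concern hardmax choice. Núñez and Scarsini (2016), and more generally Frongillo et al. (2026), prove that pure equilibria exist for large $n$ when consumers have finitely many favorite positions. Once those positions are all occupied, each has its own audience, and a greedy allocation works. Under softmax, all clusters compete for every consumer and their positions depend on the allocation. Our parity example shows that the unconditional analogue of these theorems is false.

Carmona and Podczeck (2021, 2022) obtain strict equilibria in large anonymous games for generic distributions of player characteristics. That does not decide our question: all producers have the same payoff function, however the demand is perturbed.

Several of our tools are borrowed. The link between logarithmic objectives and competitive optimality appears in Bell and Cover (1988). Generic nondegeneracy of the maximizer of a Gaussian mixture likelihood was studied by Polyanskiy and Sellke (2025) in one dimension, and Wang (2026) proves generic uniqueness in all dimensions. We need a spherical version as a supporting step, and prove it by dimension counting in the style of Bolte et al. (2011). Our function $\Psi$ is modeled on the potential of Rosenthal (1973). The inequality $\sigma_{ab}\ge0$ below is an instance of the Le Chatelier principle (Samuelson, 1947).

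## 2 Equilibria in large exposure games

We state the main result first and then develop its ingredients. Proofs not given here are in the appendix.

**Theorem 1.** *Fix $d\ge2$, $m\ge1$ and $\tau>0$. For almost every population of $m$ consumers there are $k\le m$ and $n_0$ such that, for every $n\ge n_0$:*

- *the game has a strict PNE;*
- *every PNE uses exactly $k$ distinct strategies.*

*Almost every population has this property at all but finitely many $\tau>0$. For fixed $\tau$, the property also holds, with some finite $k$, on a weakly open and dense set of demand distributions on any closed ball.*

The theorem follows from Theorem 2, Corollary 1 and Proposition 1.

### 2.1 Pure equilibria and lattice points

**Definition 1.** A demand is *regular* if:

1. it has finitely many genres $g_1,\dots,g_k$, and the functions $r_a:=r_{g_a}$ are linearly independent in $L^2(P)$;
2. the maximizer $\sum_a\pi_a\delta_{g_a}$ of $L$, which is then unique, has all $\pi_a>0$;
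3. the Riemannian Hessian $-H_a$ of $D$ at each $g_a$ is negative definite.

Let $\Pi_a=I-g_ag_a^\top$. Then $\sum_a\pi_ar_a=1$ and $\Pi_a\mathbb E[r_ac]=0$.

Suppose that $N_a=n\pi_a+z_a$ producers sit at displacement $v_a/n$ from $g_a$, where $v_a\perp g_a$. To leading order, the excess competition for consumer $c$ is

$$\xi(c)=\sum_a r_a(c)\big(z_a+\pi_a\langle c,v_a\rangle\big).$$

For $z\in\mathbb R^k$, define

$$\Psi(z)=\min_v\Big\{\tfrac12\|\xi\|^2+\sum_a\pi_a\Big(\tfrac12\langle v_a,H_av_a\rangle+\mathbb E[r_a^2\langle c,v_a\rangle]\Big)\Big\}+\tfrac12\sum_a z_a\|r_a\|^2. \tag{1}$$

By regularity, the quadratic part of this expression is positive definite in $(z,v)$. Hence the minimizer $v(z)$ is affine in $z$, and $\Psi$ is a quadratic polynomial with positive definite Hessian $K$. Let $\xi_z$ be $\xi$ evaluated at $v(z)$, and set

$$\Delta_{ab}(z)=\mathbb E[(r_a-r_b)(\xi_z+r_b)],$$

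$$Q=\Big\{z:\ \sum_a z_a=0,\ \ \Delta_{ab}(z)\le0\text{ for all }a\ne b\Big\}.$$

We will see that switching from genre $a$ to genre $b$ gains $\Delta_{ab}(z)/n^2+O(n^{-3})$.

**Theorem 2.** *For a regular demand, $Q$ is a bounded polytope, and there is a constant $C$ such that the following hold for all large $n$.*

*(a) Every PNE consists of $k$ groups of identical producers. The group sizes $N=n\pi+z$ determine the PNE, and satisfy $|z|\le C$ and $\Delta_{ab}(z)\le C/n$ for all $a\ne b$. Group $a$ sits at $g_a+v_a(z)/n+O(n^{-2})$.*

*(b) Every integer vector $N=n\pi+z$ with sum $n$ and with $\Delta_{ab}(z)<-C/n$ for all $a\neq b$ gives a strict PNE.*

*(c) Every PNE is locally exponentially stable under simultaneous Riemannian gradient flow.*

Producers in a group coincide exactly, although each is free to differentiate. The term $\mathbb E[r_a^2\langle c,v_a\rangle]$ in (1) pushes a producer away from the consumers it already holds most firmly. It is a large-market form of the "protective positioning" described by Hron et al.

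### 2.2 Existence and locking

It remains to find a lattice point safely inside $n\pi+Q$. Let

$$\sigma_{ab}=\|r_a-r_b\|^2-(e_a-e_b)^\top K(e_a-e_b).$$

From (1),

$$z^\top Kz=\min_v\Big\{\|\xi\|^2+\sum_a\pi_a\langle v_a,H_av_a\rangle\Big\}.$$

Taking $z=e_a-e_b$ and $v=0$ shows that $\sigma_{ab}\ge0$. Equality holds exactly when $v=0$ is the minimizer, that is, when

$$\Pi_l\,\mathbb E[(r_a-r_b)\,r_l\,c]=0\quad\text{for every genre }l. \tag{2}$$

**Definition 2.** A regular demand is *locked* if (2) fails for every pair $a\ne b$, so that all $\sigma_{ab}>0$.

The envelope theorem gives $\partial_a\Psi=\mathbb E[r_a\xi_z]+\frac12\|r_a\|^2$. Thus $\Delta_{ab}=\partial_a\Psi-\partial_b\Psi-\frac12\|r_a-r_b\|^2$. Expanding the quadratic $\Psi$ yields the central identity

$$\Delta_{ab}(z)=\Psi(z)-\Psi(z-e_a+e_b)-\tfrac12\sigma_{ab}. \tag{3}$$

> **Box 1: Why a switch is not undone.** A producer who moves from genre $a$ to genre $b$ changes the competition faced by everyone else. Each other producer adjusts by $O(1/n)$. Since there are $n-1$ of them, their adjustments together matter as much as the switch itself. By (3), the gain from switching and the later gain from switching back sum to $-\sigma_{ab}/n^2$, to leading order. Producers therefore behave as if they paid a switching cost in a potential game. This cost dominates the $O(n^{-3})$ terms that could otherwise cause cycles.

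**Corollary 1.** *For a locked demand and all large $n$, every minimizer of $\Psi(N-n\pi)$ over integer vectors $N$ with sum $n$ gives a strict PNE.*

*If also $k\ge2$ and $\pi_1,\dots,\pi_k$ are rationally independent, then the long-run average over large $n$ of the number of PNE equals $\operatorname{vol}(Q)>1$. Volume is measured in the coordinates $z_1,\dots,z_{k-1}$.*

**Proposition 1.** *Almost every population is locked, with $k\le m$ and rationally independent shares $\pi_a$. Almost every population is locked at all but finitely many temperatures. Locked demands are weakly open and dense among demands on any closed ball.*

Locking requires that producers can make small changes. In a finite catalog they cannot, and a three-way tie in the rounding can be fatal.

**Proposition 2.** *Let $P$ be uniform on the three cyclic shifts of $(0,\log2,\log3)$. If producers must choose from $\{e_1,e_2,e_3\}$, there is no PNE for any large $n\equiv2\pmod3$.*

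For a locked demand on the sphere, such ties are harmless, because Corollary 1 turns every tied minimizer into an equilibrium.

### 2.3 Non-negativity and a parity obstruction

When genres are linearly independent, we can say exactly when locking fails.

**Proposition 3.** *A regular demand with linearly independent genres fails to be locked if and only if $k=2$ and $\mathbb E[r_1r_2c]=0$. In particular, every non-negative regular demand with linearly independent genres is locked.*

The remaining case can destroy existence. For $j=1,2,3$, put

$$h_j=\tfrac12\sqrt j,\qquad t_j=\operatorname{artanh}h_j,\qquad \kappa=\tfrac13\sum_jt_jh_j,\qquad (y_1,y_2,y_3)=3\kappa\,(2,-5,4).$$

**Theorem 3.** *Fix a sufficiently small $\beta>0$, and let $\alpha=\sqrt{1-\beta^2}$. Let $P$ be uniform on the six points $(\pm t_j/\alpha,\ \beta y_j/\alpha^2)$. This demand is regular, with genres $(\pm\alpha,\beta)$. For all large $n$, the game has exactly one PNE if $n$ is even and none if $n$ is odd.*

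Hron et al. showed that a sign constraint on embeddings can decide existence in planar two-producer hardmax games. Proposition 3 and Theorem 3 give a corresponding distinction for large softmax games, with a positive side that holds in every dimension.

Theorem 3 also shows that $n_0$ in Theorem 1 cannot be bounded in terms of $m$, $d$, $\tau$ and $\max_j|c_j|$ alone. For fixed $n$, the populations having a PNE form a closed set, by compactness and continuity. So for each large odd $n$, a whole neighborhood of the example has no PNE.

## 3 Pre-deployment audits with many creators

The audit of Hron et al. searches for local equilibria. For a locked demand and large $n$, our proofs give a way to obtain a global one:

1. Maximize the concave function $L$ to find the genres and their shares.
2. Choose group sizes by minimizing $\Psi(N-n\pi)$. This is a closest-vector problem in dimension $k-1$, whatever the value of $n$.
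3. Write each strategy in group $a$ as $(g_a+\theta_i)/|g_a+\theta_i|$ with $\theta_i\perp g_a$. Run simultaneous gradient flow in the $\theta_i$, starting from zero.

By Lemma 2, the last step converges exponentially to the PNE of Corollary 1.

Equilibria need not be unique, but this has little effect on the audit. By Theorem 2, the producer average of any Lipschitz content statistic $f$ is $\sum_a\pi_af(g_a)+O(1/n)$ at every PNE. The number of clusters is exactly $k$, so it depends only on the demand and the temperature.

## 4 Discussion

For almost every population, nonexistence of pure equilibria in softmax exposure games is confined to finitely many market sizes. Beyond them, additional producers duplicate existing content.

The results have limits. We do not claim that $n=100$ is large enough for the datasets of Hron et al., and we do not classify all the local equilibria that their optimizer might find. Our almost-everywhere statement varies consumer weights as well as embeddings. An equal-weight population is covered whenever it is locked. By openness, this includes sufficiently large independent samples from a locked demand, almost surely. Finally, the deviation exhibited for Theorem 3 gains only order $n^{-5}$, so that example concerns exact equilibrium.

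We do not know whether every non-negative regular demand is locked, or whether some compactly supported demand has no PNE for any large $n$.

## A Proofs

Constants may depend on the demand and may change from line to line. They never depend on $n$ or on the profile.

### A.1 Classification and existence

Assume that the demand is regular. For a profile $s$, define

$$Y=\frac1n\sum_ir_{s_i},\qquad \Gamma(x)=\mathbb E\Big[\frac{r_x}{Y}\Big],\qquad U_i(x)=n\,u_i(x,s_{\setminus i})=\mathbb E\Big[\frac{r_x}{Y+(r_x-r_{s_i})/n}\Big].$$

On the support of $P$, the functions $r_x$ are bounded above and away from zero, and their derivatives in $x$ are bounded. Both denominators are averages of such functions. Therefore

$$\|U_i-\Gamma\|_{C^2}\le C/n,\qquad \|\Gamma-D\|_{C^2}\le C\|Y-1\|. \tag{4}$$

Also $U_i(s_i)=\Gamma(s_i)$ and $\frac1n\sum_i\Gamma(s_i)=1$.

**Lemma 1.** *In any PNE with large $n$, each producer is within $C/n$ of a genre. The number $N_a$ of producers near $g_a$ satisfies $|N_a-n\pi_a|\le C$.*

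*Proof.* Let $\eta=\|Y-1\|+1/n$. Since $\mathbb EY\le1$ and $\sum_a\pi_ar_a=1$,

$$C^{-1}\|Y-1\|^2\le\mathbb E[Y+Y^{-1}-2]\le\sum_a\pi_a\Gamma(g_a)-1. \tag{5}$$

The equilibrium condition and (4) give

$$\Gamma(x)\le\Gamma(s_i)+C/n\quad\text{for all }x,i. \tag{6}$$

Averaging (6) over $i$ and using (5), we get $\eta^2\le C/n$.

By (4), $U_i$ is within $C\eta$ of $D$ in $C^2$. Its maximizer $s_i$ therefore lies near a genre $g_{a(i)}$ and satisfies $|\operatorname{grad}D(s_i)|\le C\eta$. Nondegeneracy gives $|s_i-g_{a(i)}|\le C\eta$. Hence

$$Y-1=\sum_a(N_a/n-\pi_a)r_a+O(\eta).$$

Linear independence gives $|N_a/n-\pi_a|\le C\eta$. In particular, every genre is occupied.

Since $s_i$ maximizes $U_i$, we have $0\le U_i(s_i)-U_i(g_{a(i)})\le C\eta^2$. The function $U_i-\Gamma$ vanishes at $s_i$ and is $C/n$-Lipschitz. Thus

$$-C/n\le\Gamma(g_{a(i)})-\Gamma(s_i)\le C\eta/n .$$

The lower bound and (6) show that the numbers $\Gamma(g_a)$ differ by $O(1/n)$. Averaging the upper bound gives $\sum_a(N_a/n)\Gamma(g_a)\le1+C\eta/n$. Both $N/n$ and $\pi$ sum to one, so replacing the first by the second changes this sum by $O(\eta/n)$. Now (5) gives $(\eta-1/n)^2\le C\eta/n$, and so $\eta\le C/n$. ∎

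Given group sizes $N=n\pi+z$, assign each producer a genre $a(i)$. Use coordinates $s_i=(g_{a(i)}+\theta_i)/|g_{a(i)}+\theta_i|$ with $\theta_i\perp g_{a(i)}$, and put $F_i=\nabla_{\theta_i}(nu_i)$.

**Lemma 2.** *Fix $B$. There is $\delta>0$ such that, for large $n$ and $|z|\le B$, the field $F$ has exactly one zero in $\{\max_i|\theta_i|\le\delta\}$. This zero is constant on each group, with $\theta_i=v_{a(i)}(z)/n+O(n^{-2})$. The flow $\dot\theta=F(\theta)$ started at $0$ converges to it exponentially.*

*Proof.* Write $\rho_i=r_{s_i}$, viewed as a function of $\theta_i$. Then

$$F_i=\mathbb E\Big[\nabla\rho_i\Big(\frac1Y-\frac{\rho_i}{nY^2}\Big)\Big].$$

Differentiating, and using $Y=1+O(\delta+1/n)$,

$$\partial_jF_i=\mathbf 1_{i=j}\big(-H_{a(i)}+O(\delta+1/n)\big)-\frac1n\mathbb E\Big[\frac{\nabla\rho_i\nabla\rho_j^\top}{Y^2}\Big]+O(n^{-2}).$$

The middle blocks form a negative semidefinite matrix. The last blocks form a matrix of operator norm $O(1/n)$. For small $\delta$ and large $n$, the symmetric part of $\partial F$ is thus at most $-\gamma I$ for a constant $\gamma>0$. The domain is convex, so

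$$\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\le-\gamma|\theta-\theta'|^2. \tag{7}$$

This proves uniqueness.

At $\theta_i^0=v_{a(i)}(z)/n$ we have $Y=1+\xi_z/n+O(n^{-2})$. With $a=a(i)$,

$$F_i(\theta^0)=-\frac1n\Big(H_av_a(z)+\Pi_a\mathbb E[r_a(\xi_z+r_a)c]\Big)+O(n^{-2}).$$

The bracket vanishes by the first-order condition in (1).

Restrict $F$ to vectors that are constant on groups. By symmetry, $F$ maps such vectors to such vectors. On this subspace the norm $(\frac1n\sum_i|\theta_i|^2)^{1/2}$ is equivalent to $\max_i|\theta_i|$, uniformly in $n$. By (7), $F$ points inward on a sphere of radius $C/n^2$ about $\theta^0$ in this norm. Brouwer's theorem gives a zero inside.

The flow from $0$ stays in the subspace. Its distance to the zero starts at $O(1/n)$ and decreases exponentially by (7), so it also stays in the domain. ∎

**Proof of Theorem 2.** On $Q$, the coordinates of $\nabla\Psi(z)$ differ by a bounded amount. The same is then true of $Kz$. Since $\sum_az_a=0$, we get $z^\top Kz\le C|z|$, so $Q$ is bounded. Choose $B$ large enough to cover both $Q$ and the bound in Lemma 1.

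Every PNE is a zero of $F$, so by Lemma 1 it is one of the profiles of Lemma 2. At any such profile, for a producer $i$ in group $a$,

$$U_i(x)=D(x)-\frac1n\mathbb E[r_x(\xi_z+r_x-r_a)]+O(n^{-2}) \tag{8}$$

uniformly in $x$. There are three kinds of deviation.

- Outside the coordinate $\delta$-neighborhoods of the genres, $D$ is bounded away from $1$. Such moves lose.
- In the neighborhood of $g_a$, the function $U_i$ is strictly concave in $\theta_i$ by (7). So $s_i$ is its unique maximizer there.
- In the neighborhood of $g_b$, with $b\neq a$, we have $D(x)\le1-|x-g_b|^2/C$. The second term of (8) differs from its value at $g_b$ by at most $C|x-g_b|/n$. So the maximum there is $U_i(g_b)+O(n^{-2})$.

Since $U_i(s_i)=1-\mathbb E[r_a\xi_z]/n+O(n^{-2})$, the best move to the neighborhood of $g_b$ changes $u_i$ by

$$n^{-2}\Delta_{ab}(z)+O(n^{-3}).$$

This proves (a) and (b).

For (c), the linearized Riemannian flow is $\dot\theta=M\,\partial F\,\theta$, where $\theta$ now denotes displacement from the equilibrium and $M$ is positive definite. By the bound on $\partial F$, the quadratic form $\theta^\top M^{-1}\theta$ is a strict Lyapunov function. ∎

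**Proof of Corollary 1.** At a lattice minimizer, (3) gives $\Delta_{ab}\le-\sigma_{ab}/2$. Theorem 2(b) then applies.

For the count, Weyl's theorem shows that $n(\pi_1,\dots,\pi_{k-1})$ is equidistributed modulo $\mathbb Z^{k-1}$. Fix $\epsilon>0$. For large $n$, Theorem 2 bounds the number of PNE between the lattice counts of the translates by $n\pi$ of the polytopes $\{\Delta_{ab}\le-\epsilon\}$ and $\{\Delta_{ab}\le\epsilon\}$. The averages of these counts converge to the two volumes. Both volumes tend to $\operatorname{vol}(Q)$ as $\epsilon\to0$, because $K\succ0$ makes each $\Delta_{ab}$ nonconstant on $\{\sum_az_a=0\}$.

Finally, consider the points of this hyperplane that minimize $\Psi$ among their own lattice translates. They form a closed set whose translates cover the hyperplane, so its volume is at least $1$. By (3), it is a compact subset of the interior of $Q$. Hence $\operatorname{vol}(Q)>1$. ∎

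### A.2 Locking

**Proof of Proposition 1.** Call a set *definable* if it is given by a first-order formula over the reals using $+,\times,<$ and $\exp$. This structure is o-minimal (Wilkie, 1996). We use the following consequences (van den Dries, 1998).

- A definable set splits into finitely many $C^1$ manifolds, called cells. They can be chosen so that finitely many given definable maps are $C^1$ on each.
- Definable maps do not increase dimension.
- A definable family of $k$-dimensional sets over a base $M$ has dimension $\dim M+k$.
- A definable null subset of $\mathbb R$ is finite.

**(I) Reduction to large cells.** Allow unnormalized positive weights, so that populations form an open subset of $\mathbb R^p$ with $p=m(d+1)$. For $\omega=(\lambda_j,c_j)_{j\le m}\in\mathbb R^p$, put

$$f_j(x)=e^{\lambda_j+\langle c_j,x\rangle},\qquad f=(f_1,\dots,f_m),\qquad D_\omega=\sum_jf_j.$$

Let $X_\omega$ be the set of maximizers of $D_\omega$ on the sphere. Let $\Omega_k$ consist of those $\omega$ for which the maximum is $1$ and $f(X_\omega)$ spans a space of dimension $k$. Here $1\le k\le m$.

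A population determines such an $\omega$ through $e^{\lambda_j}=w_j/(Z(c_j)\sum_{j'}w_{j'})$. Then $D_\omega=D$. Moreover $w$ is a multiple of $\int f\,d\mu$ for a maximizer $\mu$, so $w$ lies in the span of $f(X_\omega)$. The populations arising from a cell $M\subset\Omega_k$ therefore lie in a definable set of dimension at most $\dim M+k$. We may discard all cells with $\dim M<p-k$.

**(II) Independence.** Take $\omega$ in a remaining cell $M$, and $x\in X_\omega$. The function $\omega'\mapsto D_{\omega'}(x)$ is maximized over $M$ at $\omega$. Its gradient $(f_j(x),f_j(x)x)_j$ is therefore normal to $M$.

The normal space has dimension at most $k$, and the first components $f(x)$ already span $k$ dimensions. So $\dim M=p-k$, these gradients span the normal space, and every linear relation among the $f(x)$ also holds among the gradients.

Suppose that $\sum_a\alpha_af(x_a)=0$ is a shortest nontrivial relation among distinct points of $X_\omega$. It has at least two terms. The corresponding relation among gradients gives

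$$\sum_a\alpha_a\langle x_a-x_1,\,x_2-x_1\rangle f(x_a)=0 ,$$

which is shorter and nontrivial. This contradiction shows that $X_\omega=\{g_1,\dots,g_k\}$, with the vectors $f(g_a)$ independent. Equivalently, the $r_a$ are independent.

**(III) Hessians.** Order the $g_a$ lexicographically. Subdivide $M$ so that they are $C^1$ in $\omega$, again discarding small cells. By (II), a vector $\dot\omega$ is tangent to $M$ exactly when the variation

$$\dot D(x)=\sum_jf_j(x)\big(\dot\lambda_j+\langle\dot c_j,x\rangle\big)$$

vanishes at all genres.

Fix $a$ and $v\perp g_a$. Choose coefficients $\beta_j$ with $\sum_j\beta_jf_j(g_b)=\mathbf 1_{a=b}$, and take $\dot\lambda_j=0$ and $\dot c_j=\beta_jv$. Then $\dot D(x)=\langle v,x\rangle\sum_j\beta_jf_j(x)$. This vanishes at all genres and has gradient $v$ at $g_a$. Differentiating $\operatorname{grad}D_\omega(g_a)=0$ along $M$ gives $H_a\dot g_a=v$. Thus the positive semidefinite operator $H_a$ is onto, and hence positive definite.

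**(IV) Shares.** Every population arising from $M$ is an image under the $C^1$ map

$$M\times\mathbb R^k\to\mathbb R^p,\qquad(\omega,\pi)\mapsto\Big(\sum_a\pi_af(g_a),\ (c_j)_j\Big),$$

with $\pi$ proportional to its share vector. Domain and range have the same dimension, so null sets map to null sets. We may therefore discard all rationally dependent $\pi$, including those with a zero coordinate. The remaining populations are regular.

**(V) Locking.** Fix $\omega\in M$ and $a\ne b$, and write $f_{aj}=f_j(g_a)$. Condition (2) becomes

$$\sum_j\frac{(f_{aj}-f_{bj})f_{lj}}{\sum_{a'}\pi_{a'}f_{a'j}}\,\Pi_lc_j=0\quad\text{for all }l. \tag{9}$$

These equations are rational in $\pi$. Unless they hold identically, their solutions form a null set, which we discard by Fubini's theorem and (IV).

Suppose they hold identically. Group the consumers into classes with proportional columns $(f_{a'j})_{a'}$. Reciprocals of pairwise nonproportional linear forms are linearly independent, since their poles differ. So (9) holds for each class separately.

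Choose a class $J$ on which $f_{aj}\ne f_{bj}$. Within $J$, the weights $w_j$ are proportional to the column scalings. Equation (9) thus says that $c_J:=\sum_{j\in J}w_jc_j$ is parallel to every genre. It is nonzero, because $\langle c_j,g_a-g_b\rangle=\log(f_{aj}/f_{bj})$ is a nonzero constant on $J$.

Each Euclidean gradient $\nabla D(g_l)$ is parallel to $g_l$. Hence $\sum_jw_jc_j=\sum_l\pi_l\nabla D(g_l)$ is parallel to $c_J$. The complement $J^c$ is nonempty, since the matrix $(f_{aj})$ has rank $k\ge2$. So $c_J$ and $c_{J^c}$ are linearly dependent for a nontrivial partition of the consumers. As $d\ge2$, such populations form a null set.

**(VI) Temperatures.** Being locked is a definable property of $(w,c,\tau)$, since it can be stated using at most $m$ genres. For each $\tau$ it fails on a null set. By Fubini's theorem, almost every population has a null set of bad temperatures. That set is definable, hence finite.

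**(VII) Openness and density.** Density follows because populations are weakly dense.

Let $P_\nu\to P$ weakly on a fixed ball, with $P$ locked. Since $L$ is jointly continuous in the demand and in $\mu$, any maximizers $\mu_\nu$ converge to the unique maximizer for $P$. Hence $D_\nu\to D$ in $C^2$. For large $\nu$, we have $D_\nu<1$ outside small neighborhoods of the $g_a$, and $D_\nu$ is strictly concave in coordinates on each neighborhood. Each neighborhood carries $\mu_\nu$-mass close to $\pi_a$, so it contains exactly one genre. The Gram matrix of the $r_a$, the Hessians, and the vectors in (2) all converge. Thus $P_\nu$ is locked for large $\nu$. ∎

**Proof of Proposition 3.** For $k=1$ there is nothing to check. Suppose that (2) holds for some $a\ne b$, and write $\mathbb E[(r_a-r_b)r_lc]=\gamma_lg_l$. Taking the inner product with $g_a-g_b$ gives

$$\gamma_l\langle g_l,g_a-g_b\rangle=\mathbb E\big[r_l(r_a-r_b)\log(r_a/r_b)\big]>0 .$$

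So every $\gamma_l$ is nonzero. On the other hand,

$$\sum_l\pi_l\gamma_lg_l=\mathbb E[r_ac]-\mathbb E[r_bc]\in\operatorname{span}(g_a,g_b).$$

Independence of the genres forces $k=2$.

For $k=2$, use $1=r_2+\pi_1(r_1-r_2)$ and $\Pi_1\mathbb E[r_1c]=0$, together with their symmetric versions. They show that (2) is equivalent to $\mathbb E[r_1r_2c]$ being parallel to both genres, and hence to its vanishing. For a non-negative demand this would force $c=0$ almost surely, and that demand is not regular. ∎

### A.3 Counterexamples

**Proof of Proposition 2.** Take $g_a=e_a$, $\pi_a=1/3$ and $r_a=e^{\langle c,e_a\rangle}/2$. These functions are linearly independent, with $\mathbb Er_a=1$ and $\sum_a\pi_ar_a=1$. The proof of Lemma 1 applies with $s_i=g_{a(i)}$ exactly, so $z$ is bounded at any PNE.

Expansion (8), with $\xi=\sum_az_ar_a$, shows that a switch from $a$ to $b$ gains $(N_a-N_b-1)/(4n^2)+O(n^{-3})$. So for large $n$ the group sizes differ by at most one. If $n=3q-1$, they are $(q,q,q-1)$ up to cyclic relabeling.

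A producer who switches from item 1 to item 3 then receives, by cyclic symmetry, the present utility of item 2. The gain is

$$\frac13\Big(\frac1{6q-3}+\frac1{6q-1}-\frac2{6q-2}\Big)>0. \qquad ∎$$

**Proof of Theorem 3.** Let $(t,y)$ be uniform on the six points $(\pm t_j,y_j)$, and put $h=\tanh t$. Then $c=(t/\alpha,\beta y/\alpha^2)$. Direct computation gives

$$\mathbb Ey=\mathbb E[yh^2]=\mathbb E[th]=\kappa,\qquad \mathbb E[yh^4]=\tfrac98\kappa,\qquad \mathbb Eh^2=\tfrac12 .$$

Put $\kappa'=\mathbb E[th(1-h^2)]>0$.

**(I) Regularity.** Let $g_\pm=(\pm\alpha,\beta)$, and let $\mu$ give each mass $1/2$. Then $e^{\langle c,g_\pm\rangle}/Z_\mu=1\pm h$. The component of $c$ along the unit tangent $(\mp\beta,\alpha)$ at $g_\pm$ is $(\beta/\alpha)(y\mp t)$. Define

$$\Lambda_\pm(\phi)=\frac\beta\alpha\,\mathbb E[(1\pm h)(y\mp t)\phi].$$

The moments above and the symmetry $t\mapsto-t$ give

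$$\Lambda_\pm(1)=\Lambda_\pm(h)=0,\qquad\Lambda_\pm(h^2)=\beta\kappa'/\alpha. \tag{10}$$

Thus $x\mapsto\mathbb E[e^{\langle c,x\rangle}/Z_\mu]$ has value $1$ and zero derivative on the circle at $g_\pm$.

At $\beta=0$ this function is $\mathbb E[\cosh(tx_1)/\cosh t]$. Its only maximizers are $\pm e_1$, and its second derivative there is $-\kappa$. By $C^2$ continuity in $\beta$, the points $g_\pm$ are its only maximizers for small $\beta$, and they are nondegenerate. So $\mu$ maximizes $L$, and the demand is regular with $r_\pm=1\pm h$.

**(II) Candidates.** By (10), the terms of (1) that are linear in $v$ vanish, so $v(z)=0$. Put $\zeta=N_+-n/2$. Then $\xi_z=2\zeta h$, and

$$\Delta_{+-}=2\zeta-1,\qquad\Delta_{-+}=-2\zeta-1.$$

For large even $n$, Theorem 2 gives exactly one PNE, with $\zeta=0$. For large odd $n$, the only candidates have $\zeta=\pm\frac12$. They are mirror images, so assume $N_-=N_++1$.

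**(III) Positions for odd $n$.** From here on, limits are taken as $n\to\infty$ with $\beta$ fixed. Write $(\alpha,\beta)=(\cos\varphi,\sin\varphi)$. The two groups sit at

$$x_\pm=\big(\pm\cos(\varphi+\eta_\pm),\ \sin(\varphi+\eta_\pm)\big),$$

where $\eta_\pm=O(n^{-2})$ by Lemma 2.

Let $F_\pm(\eta)$ be the derivative of $nu_i$ in producer $i$'s own angle, for $i$ in the corresponding group. At $\eta=0$ the exposure probabilities are $p_\pm=(1\pm h)/(n-h)$. Since $\nabla_{s_i}u_i=\mathbb E[p_i(1-p_i)c]$,

$$F_+(0)=\Lambda_+\Big(\frac{n(n-1-2h)}{(n-h)^2}\Big),\qquad F_-(0)=\Lambda_-\Big(\frac{n(n-1)}{(n-h)^2}\Big).$$

Up to affine functions of $h$ and $O(n^{-3})$, the two arguments are $-h^2/n^2$ and $3h^2/n^2$. By (10),

$$n^2\big(F_+(0),F_-(0)\big)\to\frac{\beta\kappa'}{\alpha}(-1,3).$$

By the calculation in Lemma 2, the Jacobian of $(F_+,F_-)$ at $0$ tends to $-\operatorname{diag}(H_+,H_-)$ minus a Gram term. Tangential components of $c$ are $O(\beta)$, so the Gram term is $O(\beta^2)$. For the same reason,

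$$H_\pm=\mathbb E[r_\pm\langle c,g_\pm\rangle]+O(\beta^2)=\kappa+O(\beta^2).$$

The second derivatives of $F_\pm$ are bounded uniformly in $n$. The equation $F(\eta)=0$ therefore gives

$$\lim n^2(\eta_+,\eta_-)=\frac{\beta\kappa'}{\kappa}(-1,3)+O(\beta^3).$$

For the difference $q=x_+-x_-$, it follows that

$$\lim n^2(q_1-2\alpha)=O(\beta^2),\qquad \lim n^2q_2=-\frac{4\beta\kappa'}{\kappa}+O(\beta^3). \tag{11}$$

**(IV) A profitable deviation.** Let a producer at $x_-$ move to $x_+$, and put $\tilde h=\tanh(\langle c,q\rangle/2)$. The gain is

$$\mathbb E\Big[\frac{1+\tilde h}{n+\tilde h}-\frac{1-\tilde h}{n-\tilde h}\Big]=\frac{2(n-1)}{n^2}W_n(q),\qquad W_n(q)=\mathbb E\Big[\frac{\tilde h}{1-\tilde h^2/n^2}\Big].$$

The symmetry $t\mapsto-t$ makes $W_n$ odd in $q_2$. Hence $W_n(q)=q_2\,\partial_2W_n(q_1,0)+O(n^{-6})$. Moreover,

$$\partial_2W_n=\frac{\beta}{2\alpha^2}\,\mathbb E\Big[y(1-\tilde h^2)\Big(1+\frac{3\tilde h^2}{n^2}\Big)\Big]+O(n^{-4}).$$

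At $q=(2\alpha,0)$ we have $\tilde h=h$, and the main term equals $-3\beta\kappa/(16\alpha^2n^2)$. Its derivative in $q_1$ is $O(\beta)$. By (11),

$$\lim n^2\,\partial_2W_n(q_1,0)=-\tfrac3{16}\beta\kappa+O(\beta^3).$$

Combining this with the limit of $n^2q_2$ gives

$$\lim n^5\cdot\text{gain}=\tfrac32\kappa'\beta^2+O(\beta^4).$$

This is positive for small $\beta>0$. So neither candidate is a PNE when $n$ is large and odd. ∎
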